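# Structured Matrix Completion at the Gaussian Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of Gaussian measurements needed to estimate a structured matrix is governed by $w^2$, the squared Gaussian width of a descent cone. We ask whether an efficient estimator can work with about as many sampled entries. Norm minimization cannot. For a low rank plus sparse norm on $p\times p$ matrices it needs nearly $p^{3/2}$ entries although $w^2\asymp p$, which contradicts the general bound stated by Gunasekar, Banerjee and Ghosh.

We show that a different convex estimator succeeds. From $n$ noisy entries of a bounded matrix, it attains mean squared error of order $w^2/n$ up to a squared logarithm. This holds for every norm with a linear or second order cone description of polynomial size, every unitarily invariant norm, and every infimal convolution of the two kinds. A Dantzig type estimator covers all norms built from unitarily invariant norms by sums, maxima, infimal convolutions and linear maps. Both results rest on a geometric theorem: the relevant convex sets lie in a computable linear image of a nuclear norm ball with nearly the same Gaussian width.

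## 1 Introduction

Matrix completion asks for an estimate of a large matrix from a few noisy entries. It is possible only when the matrix is structured, and structure is usually expressed through a norm $\mathcal R$. For the nuclear norm the problem is well understood, both with noise [14, 20] and without it [12, 24].

For Gaussian measurements there is a theory for all norms at once. Minimizing $\mathcal R$ succeeds when the number of measurements exceeds the squared Gaussian width of the descent cone at the target [2, 5]. Gunasekar, Banerjee and Ghosh [10] asked how much more it costs to observe entries, and stated that one logarithmic factor is enough for every norm. Such a principle would turn each Gaussian width computation into a completion guarantee. However, it fails for their estimators, even on a norm from their own list of examples (Section 3.2). A norm can make spikes cheap at little cost in Gaussian width, and its minimizer then explains the observed entries by spikes.

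This paper establishes the principle for broad classes of norms by changing the estimator. We take the dual solution of the Gaussian problem and keep its part that is linear in the noise. This yields a matrix valued linear statistic, which we call a probe. A probe controls the estimation error, and it can be estimated accurately from second moments alone, so the localization of the measurements does no harm.

The contributions are as follows.

- Theorem 1a gives an efficient estimator whose error is governed by the local Gaussian width at the target. It applies to polyhedral, second order cone and unitarily invariant structures, and to their superpositions.
- Theorem 1b gives a Dantzig selector for composite spectral norms, with an explicit bound in terms of the Gaussian width of the unit ball. A bound of this kind is listed as future work in [10].
- Theorem 2 is the underlying geometric statement. It does not involve the sampling model, and it also yields efficient estimators for heavy tailed measurements (Theorem 4).

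**Notations and Preliminaries**

Matrices have size $d_1\times d_2$, with $N=d_1d_2$ and $d=d_1+d_2$. The standard basis is $E_1,\dots,E_N$, and $U_i=\langle U,E_i\rangle$. We write $G=\sum_i g_iE_i$ for a standard Gaussian matrix and $\sigma(X)$ for the nonincreasing vector of singular values. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm of a linear map.

The Frobenius ball is $\mathbb B(X,r)$, the support function of $K$ is $h_K$, and the dual of $\mathcal R$ is $\mathcal R^*$. Inverses of positive semidefinite matrices are taken on their range. The letter $C$ denotes absolute constants.

A procedure is *efficient* if it consists of linear algebra and polynomially many convex programs of polynomial size. These programs may use linear matrix inequalities and evaluations of the gauge functions that define the norm. As usual, we do not track bit complexity.

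**Definition 1 (Gaussian Width and Local Dimension).** Let $w_G(S)=\mathbb E\sup_{X\in S}\langle G,X\rangle$. For a convex set $K$ and $\Theta\in K$, let
$$\delta_K(\Theta,r)=1+w_G^2\big(K\cap\mathbb B(\Theta,r)\big)/r^2 .$$
By convexity, this is nonincreasing in $r$.

**Definition 2 (Probe).** A probe of size $q$ is a linear map $\mathcal A$ from $\mathbb R^{d_1\times d_2}$ to symmetric $q\times q$ matrices such that $\sum_i\mathcal A(E_i)^2\preceq I$.

**Definition 3 (Lift [9, 26]).** An $(M,b)$-lift of a compact convex set $K$ is a representation
$$K=\{\pi Z: Z\in\mathcal L,\ Z\succeq0\}.$$
Here $\pi$ is linear, and $\mathcal L$ is an affine subspace of a space $\mathbb V$ of symmetric block diagonal $M\times M$ matrices with blocks of size at most $b$.

We require that $\mathcal L$ contains a positive definite matrix and that some $1\times1$ block equals $1$ on $\mathcal L$. Both can be arranged without increasing $b$, by passing to a face and appending a block.

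## 2 Structured Matrix Completion

**Uniform Sampling:** The target is $\Theta^*\ne0$. We observe $n$ i.i.d. pairs $(i_k,y_k)$, where $i_k$ is uniform on $\{1,\dots,N\}$ and
$$y_k=\langle\Theta^*,E_{i_k}\rangle+\eta_k .$$

**Noise:** We assume only that $\mathbb E[\eta_k\mid i_k]=0$ and $\mathbb E[\eta_k^2\mid i_k]\le\xi^2$.

**Bounded Entries:** We assume $\|\Theta^*\|_\infty\le\alpha$, which is the spikiness condition of [10, 20] in another scaling. The bounds $\alpha$ and $\xi$ are known, and $s^2=\alpha^2+\xi^2$.

**Structural Constraints:** We consider two classes.

**Definition 4 (Additive Structure).** A set is $(M,b)$-additive if it has the form $K=\operatorname{conv}(K_1\cup K_2)$, where $K_1$ is a ball of a unitarily invariant norm and $K_2$ has an $(M,b)$-lift. Either set may be $\{0\}$. A norm is additive if its unit ball is.

**Definition 5 (Composite Norm).** A norm is composite of size $M$ if
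$$\mathcal R(X)=\min\big\{\varphi\big(\mathcal N_1(Z_1),\dots,\mathcal N_m(Z_m)\big):\ Z\in\mathcal L,\ \pi Z=X\big\}.$$
Here the matrices $Z_j$ have $M$ entries in total, the $\mathcal N_j$ are unitarily invariant norms, $\varphi$ is a norm invariant under sign changes, $\mathcal L$ is a linear subspace, and $\pi$ is linear.

### 2.1 Special Cases and Applications

**Example 1 (Spectral Norms).** Every unitarily invariant norm is additive with $K_2=\{0\}$. This includes the spectral $k$-support norm [18].

**Example 2 (Linear and Second Order Cone Structures).** Linear programs give lifts with $b=1$, and second order cone programs give lifts with $b=2$ [4]. This covers analysis and synthesis $\ell_1$ norms in arbitrary dictionaries, overlapping group norms, sorted $\ell_1$ norms, and bounded total variation or monotonicity constraints on any graph. The set may have exponentially many vertices and facets.

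**Example 3 (Additive Decomposition).** The unit ball of the infimal convolution $\min\{\mathcal R_1(X_1)+\mathcal R_2(X_2):X_1+X_2=X\}$ is the convex hull of the two unit balls. So a norm from Example 1 may be superposed with any norm from Example 2.

**Example 4 (Composite Norms).** Composite norms are closed under sums, maxima, infimal convolutions and injective linear maps. They include nuclear plus $\ell_1$ penalties, weighted and Hankel nuclear norms, and the overlapped and latent nuclear norms of tensor unfoldings.

### 2.2 Structured Matrix Estimators

Fix a failure probability $\epsilon\in(0,1)$. Given a probe $\mathcal A$ of size $q$ and a batch of $m$ observations, we estimate $\mathcal A(\Theta^*)$ by Minsker's truncated mean [19]:
$$\widehat T=\frac1{m\gamma}\sum_k\psi(\gamma Y_k),\qquad Y_k=Ny_k\,\mathcal A(E_{i_k}),\qquad\gamma=\sqrt{\frac{2\ell}{mv}}.\tag{1}$$
Here $v=Ns^2$ and $\ell=\log(2qn/\epsilon)$. The function $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ acts on eigenvalues.

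**Localized Probe Estimator.** Let $K$ be additive. Start from $\Theta_0=0$ and $r_0=\alpha\sqrt N$. For $j=0,1,\dots$:

1. Compute the probe $\mathcal A_j$ and the number $\omega_j$ of Theorem 2(a) for the set $K\cap\mathbb B(\Theta_j,r_j)$.
2. Put $m_j=\lceil2\cdot112^2\,\omega_j^2v\ell/r_j^2\rceil$. If fewer than $m_j$ unused observations remain, or the set is empty, return $\widehat\Theta=\Theta_j$ and $\widehat r=r_j$.
3. Form $\widehat T$ from the next $m_j$ observations. Set $r_{j+1}=r_j/2$ and
$$\Theta_{j+1}\in\operatorname*{argmin}_{X\in K\cap\mathbb B(\Theta_j,r_j)}\|\mathcal A_j(X)-\widehat T\|_{\rm op}.$$

Since $m_j\ge4^j$, there are $O(\log n)$ rounds.

**Probe Dantzig Selector.** Let $\mathcal R$ be composite. Take the probe of Theorem 2(b), form $\widehat T$ from all observations, and return
$$\widehat\Theta_{\rm ds}\in\operatorname{argmin}\big\{\mathcal R(X):\ \|\mathcal A(X)-\widehat T\|_{\rm op}\le\sqrt{2v\ell/n}\big\}.$$

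## 3 Main Results

Let $\mathcal T_{\mathcal R}=\operatorname{cone}\{\Delta:\mathcal R(\Theta^*+\Delta)\le\mathcal R(\Theta^*)\}$, and let $\mathcal E_{\mathcal R}$ be its intersection with the unit sphere. Put
$$\delta_{\mathcal R}=1+w_G^2(\mathcal E_{\mathcal R}),\qquad\Psi_{\mathcal R}=\sup_{\Delta\in\mathcal E_{\mathcal R}}\mathcal R(\Delta),\qquad L=\log(eMNn/\epsilon).$$

**Theorem 1a (Localized Probe Estimator).** *Let $K$ be $(M,b)$-additive and $\Theta^*\in K$. The localized probe estimator is efficient. With probability at least $1-\epsilon$, it satisfies $\|\widehat\Theta-\Theta^*\|_F\le\widehat r\le\rho$ for every $\rho>0$ such that*
$$\frac{\rho^2}N\ \ge\ C\,b\,s^2L^2\,\frac{\delta_K(\Theta^*,\rho)}n.\tag{2}$$
*In particular, if $\mathcal R$ is an $(M,b)$-additive norm and $K=\{X:\mathcal R(X)\le\mathcal R(\Theta^*)\}$, then*
$$\frac1N\|\widehat\Theta-\Theta^*\|_F^2\ \le\ C\,b\,s^2L^2\,\frac{\delta_{\mathcal R}}n.\tag{3}$$
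*If $\|\cdot\|_F\le\mathcal R\le e^{MN}\|\cdot\|_F$, an efficient estimator attains (3) without knowing $\mathcal R(\Theta^*)$.*

**Theorem 1b (Probe Dantzig Selector).** *Let $\mathcal R$ be composite of size $M$, with unit ball $B_{\mathcal R}$. The probe Dantzig selector is efficient. With probability at least $1-\epsilon$, its error $\Delta=\widehat\Theta_{\rm ds}-\Theta^*$ satisfies*
$$\mathcal R^*(\Delta)\le C\,sL^{5/2}\sqrt{\frac Nn}\;w_G(B_{\mathcal R}),\qquad\frac1N\|\Delta\|_F^2\le C\,s^2L^5\,\frac{\Psi_{\mathcal R}^2\,w_G^2(B_{\mathcal R})}n.$$

**Remarks:**

1. In Examples 1–3 we have $b\le2$. With lifts of polynomial size, $O(\delta_{\mathcal R}\log^2d)$ entries therefore bring the mean squared error below any fixed fraction of $s^2$. No decomposability, incoherence or restricted strong convexity is assumed.
2. The rate (3) cannot be improved in general, apart from the factor $bL^2$. For rank $k$ and the nuclear norm, $\delta_{\mathcal R}\le Ckd$ [5]. The minimax error with Gaussian noise is at least of order $\min(\alpha,\xi)^2kd/n$ when $n\ge kd$ [14].
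3. Apart from the factor $bL^2$, condition (2) is the usual fixed point bound for least squares over $K$ when all entries are seen in Gaussian noise of variance $s^2N/n$ [6]. It therefore also covers approximately structured targets.
4. The estimator does not need to know the width. It reports a valid confidence radius $\widehat r$.

### 3.1 Probes and Gaussian Width

**Theorem 2 (Existence of Probes).**

*(a) Let $K$ be $(M,b)$-additive, and suppose $K'=K\cap\mathbb B(X_0,r)$ is nonempty. One can efficiently compute a number $\omega\ge1$ and a probe of size at most $M+d+N+1$ such that*
$$\langle U,X-X'\rangle\le14\,r\omega\,\|\mathcal A(U)\|_{\rm op}\qquad\text{for all $U$ and all }X,X'\in K'.\tag{4}$$
*Moreover, $\omega^2\le C\,b\log(eMN)\,\delta_K(\Theta,r)$ for every $\Theta\in K'$.*

*(b) Let $\mathcal R$ be composite of size $M$. One can efficiently compute a number $\omega\le C\log^2(eM)\,w_G(B_{\mathcal R})$ and a probe of size at most $CM\log(eM)$ such that $\mathcal R^*(U)\le\omega\|\mathcal A(U)\|_{\rm op}$ for all $U$.*

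**Note:** Every probe of size $q$ satisfies $\mathbb E\|\mathcal A(G)\|_{\rm op}\le\sqrt{2\log2q}$ [23]. So (4) places $K'-K'$ inside a linear image of a nuclear norm ball, at a cost of $O(\sqrt b\log(eMN))$ relative to $r\sqrt{\delta_K(\Theta,r)}$.

### 3.2 Low Rank Plus Sparse Norm

The following example shows that the change of estimator is needed.

**Proposition 3.** *Let $d_1=d_2=p$ be large, let $\Theta^*$ be the all ones matrix, and let*
$$\mathcal R(X)=\min_{X_1+X_2=X}\|X_1\|_*+\lambda\|X_2\|_1,\qquad\lambda=\sqrt{(\log p)/p}.$$
*Then $w_G^2(\mathcal E_{\mathcal R})\asymp p$. Let $\widetilde\Theta$ minimize $\mathcal R(X)$ subject to $\|X\|_\infty\le\alpha$ and any constraint involving only the observed entries of $X$. If $\Theta^*$ is feasible and $n\le p^{3/2}/(2\sqrt{\log p})$, then $\|\widetilde\Theta-\Theta^*\|_F\ge\frac12\|\Theta^*\|_F$.*

Both estimators of [10] have this form. For sufficiently small noise, Theorems 1a and 1b of [10] would give vanishing relative error once $n\gg p\log p$, so they are false as stated. With the same norm, our estimator needs $O(p\log^2p)$ entries.

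The error in [10] enters in its Theorem 2, whose proof applies a result about translation invariant distances on a compact group to a subset of a vector space. Appendix C gives a direct counterexample to that theorem.

### 3.3 Other Measurement Ensembles

**Theorem 4.** *Suppose we observe i.i.d. pairs $(X_k,y_k)$ with $y_k=\langle X_k,\Theta^*\rangle+\eta_k$, where the noise is as in Section 2 conditionally on $X_k$. Assume that, for all $U$,*
$$\mathbb E\langle X_k,U\rangle^2=\|U\|_F^2,\qquad\mathbb E\langle X_k,U\rangle^4\le\mu\|U\|_F^4 .$$
*Let $K\ni\Theta^*$ be $(M,b)$-additive, and let $\mu$ and $r_0\ge\|\Theta^*\|_F$ be known. For $\rho\le r_0$, an efficient estimator has error at most $\rho$ with probability at least $1-\epsilon$ whenever*
$$n\ge C\,bL^2\,\delta_K(\Theta^*,\rho)\big(\xi^2/\rho^2+\mu\log(2r_0/\rho)\big).$$

## 4 Discussions and Related Work

**Sample Complexity:** Earlier efficient guarantees for general structures depend on the sampling distribution through a Rademacher type complexity, as in [11]. Proposition 3 shows that for norm minimization this cannot be replaced by Gaussian width. Fu et al. [8] exhibit a related obstruction for restricted eigenvalues of heavy tailed designs on polyhedral descent cones.

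**Error Bounds:** Without computational limits, entropy methods give rates that depend only on Euclidean geometry [25]. The closest result is that of Bartl and Mendelson [3]. They attain the Gaussian fixed point, up to an entropy term, for every convex class under an $L_4$–$L_2$ equivalence. They note that their procedure is not computationally feasible, and entrywise sampling does not satisfy their assumption with a dimension free constant. Theorems 1a and 4 are efficient counterparts for additive sets in well specified linear models with known covariance. The general norm mean estimator of [16] is likewise not efficient in general, and its bound involves a Rademacher average.

**Related Work and Future Directions:** Several ingredients come from earlier work.

- Using the known design covariance in place of restricted strong convexity appears in [14]. Minsker [19] combined it with spectral truncation for the nuclear norm.
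- Choosing linear statistics by convex programming is the idea behind polyhedral estimates [13]. Restarting on shrinking balls is standard [1].
- Fawzi [7] applied hypercontractivity to factorizations of slack matrices to prove lower bounds on polyhedral lifts. Appendix A.2 uses a block version of the related level one inequality [22].
- Theorem 2(b) combines Pisier's $K$-convexity bound [21] with the noncommutative Khintchine inequality [17].

The main new step is Theorem 2(a), which shows that a small lift forces the existence of near optimal linear statistics, locally at every target.

The results do not cover every norm. For semidefinite lifts with large blocks, (3) loses the factor $b$, and we do not know whether another efficient estimator avoids it. We also do not know whether $L^2$ can be reduced to $L$. Theorem 1 does not give exact recovery when $\xi=0$, which boundedness alone does not allow.

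## 5 Proofs

The remaining proofs are in Appendices A–C. Appendix D collects the standard facts we use.

### 5.1 Proof of Theorems 1 and 4

The matrices in (1) satisfy $\mathbb EY_k=\mathcal A(\Theta^*)$ and $\mathbb EY_k^2\preceq Ns^2\sum_i\mathcal A(E_i)^2\preceq vI$. By Lemma 8, with probability at least $1-\epsilon/n$,
$$\|\widehat T-\mathcal A(\Theta^*)\|_{\rm op}\le\sqrt{2v\ell/m}.\tag{5}$$
For the probes of Theorem 2 we have $\ell\le CL$.

#### 5.1.1 Localized Probe Estimator

The probe and batch size in each round depend only on earlier batches, and at most $n$ batches are used. So (5) holds in all rounds with probability at least $1-\epsilon$. We work on this event.

We claim that $\|\Theta_j-\Theta^*\|_F\le r_j$ in every round. This is clear for $j=0$. If it holds for $j$, then $\Theta^*$ is feasible in step 3. Hence $\Delta=\Theta_{j+1}-\Theta^*$ satisfies
$$\|\mathcal A_j(\Delta)\|_{\rm op}\le2\sqrt{2v\ell/m_j}\le r_j/(56\,\omega_j).$$
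Taking $U=\Delta$ in (4) gives $\|\Delta\|_F^2\le r_j^2/4$, which proves the claim.

Theorem 2(a) with $\Theta=\Theta^*$ now gives $m_i\le CbL^2v\,\delta_K(\Theta^*,r_i)/r_i^2$. These bounds grow by a factor of at least $4$ per round. If the algorithm stops in round $j$, then
$$n<\sum_{i\le j}m_i\le C\,bL^2Ns^2\,\delta_K(\Theta^*,r_j)/r_j^2 .$$
The right side is decreasing in $r_j$, so $r_j<\rho$ whenever $\rho$ satisfies (2).

To obtain (3), note that $\sup_{\mathcal T_{\mathcal R}\cap\mathbb B(0,1)}\langle G,\cdot\rangle$ is the positive part of $\sup_{\mathcal E_{\mathcal R}}\langle G,\cdot\rangle$. The latter has variance at most $1$ by the Gaussian Poincaré inequality. Thus
$$w_G^2\big(\mathcal T_{\mathcal R}\cap\mathbb B(0,1)\big)\le\delta_{\mathcal R}.\tag{6}$$
Since $K-\Theta^*\subseteq\mathcal T_{\mathcal R}$, we get $\delta_K(\Theta^*,\rho)\le2\delta_{\mathcal R}$ for all $\rho$, and (3) follows.

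#### 5.1.2 Unknown Radius

Let $R_i=(r_0/n)(1+1/n)^i$, for $i$ from $0$ up to the first index with $R_i\ge e^{MN}r_0$. Run the estimator on each ball $K^i=\{\mathcal R\le R_i\}$, dividing $\epsilon$ by the number of runs. This changes $L$ by a constant factor.

Let $F_i$ be the intersection of $K^i$ with the confidence ball returned by run $i$. Output a point of $\bigcap_{i\ge\hat\imath}F_i$, where $\hat\imath$ is the least index for which this set is nonempty.

Let $i^*$ be the least index with $R_{i^*}\ge\mathcal R(\Theta^*)$. With probability at least $1-\epsilon$, we have $\Theta^*\in F_i$ for all $i\ge i^*$. Then $\hat\imath\le i^*$, and the error is at most the diameter of $F_{i^*}$.

If $i^*=0$, this diameter is at most $2r_0/n$, which satisfies (3). Otherwise $\Theta'=R_{i^*}\Theta^*/\mathcal R(\Theta^*)$ is within $r_0/n$ of $\Theta^*$, and $K^{i^*}-\Theta'\subseteq\mathcal T_{\mathcal R}$. By (6), $\delta_{K^{i^*}}(\Theta^*,\rho)\le1+4\delta_{\mathcal R}$ for all $\rho\ge r_0/n$. So (2) again gives (3).

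#### 5.1.3 Probe Dantzig Selector

On the event (5), $\Theta^*$ is feasible. Hence $\Delta\in\mathcal T_{\mathcal R}$ and $\|\mathcal A(\Delta)\|_{\rm op}\le2\sqrt{2v\ell/n}$. Theorem 2(b) gives the bound on $\mathcal R^*(\Delta)$. The second bound follows from
$$\|\Delta\|_F^2\le\mathcal R(\Delta)\,\mathcal R^*(\Delta)\le\Psi_{\mathcal R}\|\Delta\|_F\,\mathcal R^*(\Delta).\qquad\square$$

#### 5.1.4 Other Ensembles

Run the localized estimator with $Y_k=(y_k-\langle X_k,\Theta_j\rangle)\mathcal A_j(X_k)$ in round $j$, and add $\mathcal A_j(\Theta_j)$ to the truncated mean. Here $\mathbb EY_k=\mathcal A_j(\Theta^*-\Theta_j)$. If $\|\Theta_j-\Theta^*\|_F\le r_j$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[(y_k-\langle X_k,\Theta_j\rangle)^2\langle X_k,U\rangle^2\big]\le(\xi^2+\mu r_j^2)\|U\|_F^2 .$$
By Lemma 7(i) we may therefore use $v=\xi^2+\mu r_j^2$. The induction of Section 5.1.1 is unchanged. A round with $r_j>\rho$ uses at most $CbL^2\delta_K(\Theta^*,\rho)(\xi^2/r_j^2+\mu)$ observations. Summing over these rounds proves Theorem 4. $\square$

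### 5.2 Proof of Theorem 2

Part (b) is proved in Appendix B. For part (a), write $h_1$ both for the support function of $K_1$ and for its symmetric gauge function, so that $h_1(V)=h_1(\sigma(V))$.

Say that $S\in\mathbb V$ *represents* the pair $(t,V)$ if
$$\langle S,Z\rangle=t-\langle V,\pi Z\rangle\qquad\text{for all }Z\in\mathcal L.$$
This is a linear condition on $(t,V,S)$. By conic duality and the two requirements in Definition 3, some $S\succeq0$ represents $(t,V)$ if and only if $t\ge h_{K_2}(V)$.

A *certificate* consists of scalars $t,\beta_1,\dots,\beta_N$, a matrix $V$, a linear operator $J$ on $\mathbb R^{d_1\times d_2}$, and $S,A_1,\dots,A_N\in\mathbb V$, subject to three conditions.

- **(C1)** $S$ represents $(t,V)$, and each $A_i$ represents $(\beta_i,E_i-JE_i)$.
- **(C2)** $S\succeq0$, and $A_i=S^{1/2}\widetilde A_iS^{1/2}$ for symmetric matrices with $\sum_i\widetilde A_i^2\preceq I$.
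- **(C3)** $h_1(\sigma(V)\vee\sqrt d)\le t$, where $\vee$ is the coordinatewise maximum.

Its *cost* is
$$1+\frac{(t-\langle V,X_0\rangle)_+}r+\|V\|_F+\|J\|_{\rm HS}.$$

Minimizing the cost is a convex program. Indeed, by Schur complements, (C2) is the linear matrix inequality
$$\begin{pmatrix}S&\mathbf A\\ \mathbf A^\top&I_N\otimes S\end{pmatrix}\succeq0,\qquad\mathbf A=(A_1\ \cdots\ A_N).$$
The left side of (C3) is a convex, absolutely symmetric function of the singular values, so it is convex in $V$ [15].

**Lemma 5 (Certificates Give Probes).** *From a certificate of cost $\omega$, linear algebra produces a probe of size $M+d+N+1$ satisfying (4).*

**Lemma 6 (Cheap Certificates Exist).** *Let $\Theta\in K'$ and $\delta=\delta_K(\Theta,r)$. If $\delta\le10^{-5}N$, there is a certificate of cost at most $C\sqrt{b\,\delta\log(eMN)}$.*

Compute a certificate whose cost is within a factor $2$ of the infimum. If this cost is at most $\sqrt N$, apply Lemma 5. Otherwise take $\omega=\sqrt N$ and the probe with $\|\mathcal A(U)\|_{\rm op}=\|U\|_F/\sqrt N$ from Lemma 7, for which (4) is immediate. The bound on $\omega$ follows from Lemma 6 when $\delta\le10^{-5}N$, and from $\omega^2\le N$ otherwise. $\square$

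## A Appendix to Proof of Theorem 2(a)

### A.1 Proof of Lemma 5

Let $(p_j,q_j)$, $j\le k$, be the pairs of singular vectors of $V$ whose singular value exceeds $\sqrt d/2$. Let $T$ be the span of all matrices $p_jy^\top$ and $xq_j^\top$. Then $\dim T\le kd\le4\|V\|_F^2$.

Let $Q$ be the orthogonal projection onto the subspace of matrices $U$ such that:

- $\sum_i\beta_iU_i=0$;
- $(I-J)U\perp T$;
- $U$ is orthogonal to all right singular vectors of $J$ with singular value above $1$.

This subspace has codimension at most $1+4\|V\|_F^2+\|J\|_{\rm HS}^2\le4\omega^2$. Hence $D=(I-J)Q$ satisfies
$$\|DU\|_F\le2\|U\|_F,\qquad\|I-D\|_{\rm HS}\le\|I-Q\|_{\rm HS}+\|J\|_{\rm HS}\le3\omega.$$
By Lemma 7, there is a probe of size $M+d+N+1$ with
$$\|\mathcal A(U)\|_{\rm op}=\max\Big\{\Big\|\sum_i(QU)_i\widetilde A_i\Big\|_{\rm op},\ \frac{\|DU\|_{\rm op}}{2\sqrt d},\ \frac{\|(I-D)U\|_F}{3\omega}\Big\}.$$

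We claim that
$$|\langle DU,X\rangle|\le4\|\mathcal A(U)\|_{\rm op}\,\big(t-\langle V,X\rangle\big)\qquad\text{for all }X\in K.\tag{7}$$
The last factor is nonnegative on $K_1\cup K_2$ by (C1)–(C3). By convexity, it suffices to check (7) on these two sets.

*Case 1: $X=\pi Z\in K_2$.* The matrix $\sum_i(QU)_iA_i$ represents $(0,DU)$. By (C2),
$$|\langle DU,X\rangle|=\Big|\Big\langle\sum_i(QU)_i\widetilde A_i,\ S^{1/2}ZS^{1/2}\Big\rangle\Big|\le\|\mathcal A(U)\|_{\rm op}\langle S,Z\rangle,$$
and $\langle S,Z\rangle=t-\langle V,X\rangle$.

*Case 2: $X\in K_1$.* We may assume $DU\ne0$. Let $W$ be the multiple of $DU$ with operator norm $\sqrt d/2$. Since $W\perp T$, the singular values of $V\pm W$ consist of the top $k$ singular values of $V$ and of numbers at most $\sqrt d$. Thus $\sigma(V\pm W)\le\sigma(V)\vee\sqrt d$, and (C3) gives $h_1(V\pm W)\le t$. It follows that $|\langle W,X\rangle|\le t-\langle V,X\rangle$, which implies (7).

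Finally, $t-\langle V,X\rangle\le r\omega$ on $K'$, by the definition of the cost. For $X,X'\in K'$ we conclude that
$$\langle U,X-X'\rangle=\langle DU,X-X'\rangle+\langle(I-D)U,X-X'\rangle\le(8+6)\,r\omega\,\|\mathcal A(U)\|_{\rm op}.\qquad\square$$

### A.2 Proof of Lemma 6

**Step 1: the Gaussian dual solution.** Since $\Theta\in K$ is interior to $\mathbb B(\Theta,r)$, convex duality gives
$$\phi(G):=\sup_{X\in K\cap\mathbb B(\Theta,r)}\langle G,X-\Theta\rangle=\min_U\big\{h_K(U)-\langle U,\Theta\rangle+r\|G-U\|_F\big\}.$$
Choose a minimizer $U(G)$ measurably, and put $H=G-U(G)$. The function $\phi$ is $r$-Lipschitz and at most $r\|G\|_F$. By the Gaussian Poincaré inequality, $\mathbb E\phi^2\le r^2\delta$. Since $h_K(U)\ge\langle U,\Theta\rangle$, we obtain
$$\mathbb E\|H\|_F^2\le\delta .$$

Let $\mathcal C$ be the closed convex cone of triples $z=(t,V,S)$ such that $S\succeq0$ represents $(t,V)$ and $h_1(V)\le t$. On $\mathcal C$ we have $t\ge h_K(V)$. Therefore
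$$|z|:=\frac{t-\langle V,\Theta\rangle}r+\|V\|_F$$
is a sum of two nonnegative terms, and it is sublinear. The set $\mathcal C_1=\{z\in\mathcal C:|z|\le1\}$ is compact. Indeed, $t$ and $V$ are bounded on it, and pairing $S$ with a positive definite point of $\mathcal L$ bounds $S$.

Put $t(G)=h_K(U(G))$, and choose measurably $S(G)\succeq0$ representing $(t(G),U(G))$. Then $z(G)=(t(G),U(G),S(G))$ lies in $\mathcal C$. Using $\mathbb EU(G)=-\mathbb EH$, we get
$$|z(G)|\le\phi(G)/r+\|G\|_F\le2\|G\|_F,\qquad|\mathbb Ez(G)|\le\mathbb E\phi/r\le\sqrt\delta.\tag{8}$$

Now take the part of $z(G)$ that is linear in $G$:
$$\beta_i=\mathbb E[g_it(G)],\qquad JE_i=\mathbb E[g_iH],\qquad A_i=\mathbb E[g_iS(G)].$$
By linearity, $A_i$ represents $(\beta_i,E_i-JE_i)$. Bessel's inequality gives $\|J\|_{\rm HS}^2\le\delta$.

**Step 2: a dominating element.** Consider the span of the ranges of all matrices $S$ occurring in $\mathcal C_1$. By convexity, one of these matrices is positive definite on the span. Let $z^\circ=(t^\circ,V^\circ,S^\circ)\in\mathcal C_1$ maximize the determinant there.

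First order optimality gives $\operatorname{tr}((S^\circ)^{-1}S)\le M$, and so $S\preceq MS^\circ$, throughout $\mathcal C_1$. By (8), $S(G)\preceq2M\|G\|_FS^\circ$. Define
$$(\bar t,\bar V,P)=\mathbb Ez(G)+z^\circ,\qquad\widetilde S=P^{-1/2}S(G)P^{-1/2}.$$
The triple $(\bar t,\bar V,P)$ lies in $\mathcal C$ and satisfies $|(\bar t,\bar V,P)|\le2\sqrt\delta$. The matrix $\widetilde S$ is block diagonal, and
$$\widetilde S\succeq0,\qquad\mathbb E\widetilde S\preceq I,\qquad\|\widetilde S\|_{\rm op}\le2M\|G\|_F.\tag{9}$$

**Step 3: the linear part is small.** Put $B_i=\mathbb E[g_i\widetilde S]$, so that $A_i=P^{1/2}B_iP^{1/2}$. Let
$$\tau=\sqrt{8\log(eMN)},\qquad\Lambda=12\,\tau\sqrt b .$$
We show that $\sum_iB_i^2\preceq\Lambda^2I$. It suffices to test on a unit vector $x$ supported in one block.

Choose vectors $y_i$ with $\sum_i\|y_i\|_2^2=1$ and $\sum_i\langle y_i,B_ix\rangle=(\sum_i\|B_ix\|_2^2)^{1/2}$. With $\Gamma=\|\sum_ig_iy_i\|_2$,
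$$\Big(\sum_i\|B_ix\|_2^2\Big)^{1/2}\le\mathbb E\big[\Gamma\|\widetilde Sx\|_2\big]\le\tau\,\mathbb E\|\widetilde Sx\|_2+\big(\mathbb E(\Gamma-\tau)_+^2\big)^{1/2}\big(\mathbb E\|\widetilde Sx\|_2^2\big)^{1/2}.\tag{10}$$

Let $\widetilde S_0$ be the block in question. Then $\|\widetilde Sx\|_2^2\le\operatorname{tr}(\widetilde S_0)\,x^\top\widetilde Sx$. The Cauchy–Schwarz inequality and (9) give $\mathbb E\|\widetilde Sx\|_2\le\sqrt b$.

The variable $\Gamma^2$ is a convex combination of squared standard Gaussians, so $\mathbb Ee^{\Gamma^2/4}\le\sqrt2$. Therefore
$$\mathbb E(\Gamma-\tau)_+^2\le\int_0^\infty2u\sqrt2\,e^{-(\tau^2+u^2)/4}\,du=\frac{4\sqrt2}{(eMN)^2}.$$
Also $\mathbb E\|\widetilde Sx\|_2^2\le4M^2N$ by (9). So (10) is at most $\tau\sqrt b+2\le\Lambda$.

Consequently $(t,V,S)=\Lambda(\bar t,\bar V,P)$ satisfies (C1) and (C2), with $\widetilde A_i=B_i/\Lambda$.

**Step 4: the spectral condition.** Put $m=\min(d_1,d_2)$, $a=\sqrt d/12$ and $c_0=10^{-5}$. Note that $md/2\le N\le md$. Write
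$$V(G)=U(G)+V^\circ=G-H',\qquad\bar\sigma=\mathbb E\,\sigma(V(G)).$$
Then $\mathbb EV(G)=\bar V$ and $\mathbb E\|H'\|_F^2\le4\delta$. By Jensen's inequality,
$$h_1(\bar\sigma)\le\mathbb Eh_1(V(G))\le\bar t.$$

We show that $\sigma(\bar V)\vee a$ is weakly majorized by $\bar\sigma$. Let $k$ be the number of singular values of $\bar V$ above $a$. Then $k\le4\delta/a^2\le576c_0m$. The first $k$ partial sums are correctly ordered, because Ky Fan norms are convex.

For the remaining partial sums, it suffices to prove $\sum_{l>k}\bar\sigma_l\ge ma$. Since $\bar\sigma$ is nonincreasing, this implies $\sum_{k<l\le j}\bar\sigma_l\ge(j-k)a$ for every $j>k$.

We have $\mathbb E\|G\|_{\rm op}\le\sqrt{2d}$. Also
$$\mathbb E\|G\|_*\cdot\mathbb E\|G\|_{\rm op}\ge(\mathbb E\|G\|_F)^2\ge N/2,$$
so $\mathbb E\|G\|_*\ge m\sqrt d/6$. The sum $\sum_{l>k}\sigma_l$ is the nuclear norm distance to the matrices of rank at most $k$, so it is $1$-Lipschitz in that norm. Hence
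$$\sum_{l>k}\bar\sigma_l\ge\mathbb E\|G\|_*-k\,\mathbb E\|G\|_{\rm op}-\mathbb E\|H'\|_*\ge m\sqrt d\,\Big(\frac16-576\sqrt2\,c_0-2\sqrt{c_0}\Big)\ge ma.$$

Symmetric gauge functions are monotone under weak majorization, so $h_1(\sigma(\bar V)\vee a)\le\bar t$. Multiplying by $\Lambda\ge12$ gives (C3).

**Step 5: the cost.** Since $\|\Theta-X_0\|_F\le r$, the cost is at most
$$1+2\Lambda\,|(\bar t,\bar V,P)|+\|J\|_{\rm HS}\le1+(4\Lambda+1)\sqrt\delta.\qquad\square$$

## B Proof of Theorem 2(b)

By the Hahn–Banach theorem,
$$\mathcal R^*(U)=\min\big\{\varphi^*\big(\mathcal N_1^*(W_1),\dots,\mathcal N_m^*(W_m)\big):\ W-\pi^*U\in\mathcal L^\perp\big\}.$$

**Step 1: reduction to operator and nuclear norms.** Let $l\ge0$ range over the integers for which $2^l$ is at most the shorter side of $Z_j$. Let $\nu_{jl}$ be the value of $\mathcal N_j^*$ on a matrix with $2^l$ singular values equal to $1$ and the rest zero. On the space $\mathbb Y$ of arrays of matrices $W=(W_{jl})$, define the norm
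$$\|W\|_{\mathbb Y}=\varphi^*\Big(\Big(\sum_l\nu_{jl}\max\big\{\|W_{jl}\|_{\rm op},\,2^{-l}\|W_{jl}\|_*\big\}\Big)_j\Big).$$
Say that $W$ *extends* $U$ if $(\sum_lW_{jl})_j-\pi^*U\in\mathcal L^\perp$. This is a linear relation.

By weak majorization, the $(j,l)$ term is at least $\mathcal N_j^*(W_{jl})$. Hence
$$\mathcal R^*(U)\le\|W\|_{\mathbb Y}\qquad\text{whenever $W$ extends $U$.}\tag{11}$$
Conversely, take an optimal $(W_j)$, and let $W_{jl}$ collect the singular triples of $W_j$ with index in $[2^l,2^{l+1})$. The $(j,l)$ term is then $\nu_{jl}\sigma_{2^l}(W_j)\le\mathcal N_j^*(W_j)$. So there is an extension $W(U)$, which can be chosen measurably, with $\|W(U)\|_{\mathbb Y}\le C\log(eM)\,\mathcal R^*(U)$.

**Step 2: a convex program.** Let $\omega$ be the minimum, over all $W^1,\dots,W^N$ extending $E_1,\dots,E_N$, of
$$\varphi^*\Big(\Big(\sum_l\nu_{jl}\max\big\{|\mathbf W_{jl}|_\infty,\,2^{-l}|\mathbf W_{jl}|_1\big\}\Big)_j\Big),\qquad\mathbf W_{jl}=(W^i_{jl})_{i\le N}.$$
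The norms $|\cdot|_\infty$ and $|\cdot|_1$ are defined in Appendix D. They are built from operator and nuclear norms of block rows and block columns, so this is a convex program of polynomial size.

For a minimizer, let $\mathcal A$ be the direct sum over $(j,l)$ of the probes in Lemma 7(iii) and (iv). Its size is at most $CM\log(eM)$. The array $\sum_iU_iW^i$ extends $U$. So (11) and the monotonicity of $\varphi^*$ give $\mathcal R^*(U)\le\omega\|\mathcal A(U)\|_{\rm op}$.

**Step 3: its value.** The choice $W^i=\mathbb E[g_iW(G)]$ is feasible. Apply Lemma 10 with Jensen's inequality, and then Lemma 9:
$$\omega\le C\,\mathbb E\Big\|\sum_ig_iW^i\Big\|_{\mathbb Y}\le C\log(eM)\big(\mathbb E\|W(G)\|_{\mathbb Y}^2\big)^{1/2}\le C\log^2(eM)\big(\mathbb E\,\mathcal R^*(G)^2\big)^{1/2}.$$
The first two moments of a norm of a Gaussian vector are comparable, and $\mathbb E\,\mathcal R^*(G)=w_G(B_{\mathcal R})$. $\square$

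## C Low Rank Plus Sparse Norm

**Proof of Proposition 3.** The dual norm is $\mathcal R^*(U)=\max\{\|U\|_{\rm op},\|U\|_\infty/\lambda\}$. The matrix $F=\Theta^*/p$ is a rank one projection with $\|F\|_\infty\le\lambda/2$. Hence $\mathcal R^*(F)=1$ and $\mathcal R(\Theta^*)=p$.

Put $G'=(I-F)G(I-F)$ and $t=\max\{\|G'\|_{\rm op},\,2\|G'\|_\infty/\lambda\}$. The matrix $U=tF+G'$ satisfies $\mathcal R^*(U)=t$ and $\langle U,\Theta^*\rangle=t\,\mathcal R(\Theta^*)$. So it lies in the polar cone of $\mathcal T_{\mathcal R}$. Since $G-G'$ is independent of $t$,
$$w_G^2(\mathcal E_{\mathcal R})\le\mathbb E\|G-U\|_F^2=2p-1+\mathbb Et^2\le Cp.$$

Conversely, $\mathcal R\le p$ on the manifold $\{p\,xy^\top:\|x\|_2=\|y\|_2=1\}$. So the closure of $\mathcal T_{\mathcal R}$ contains its tangent space at $\Theta^*$, which has dimension $2p-2$. This gives $w_G^2(\mathcal E_{\mathcal R})\asymp p$.

The matrix that equals $\Theta^*$ on the observed entries and $0$ elsewhere is feasible, and its norm is at most $\lambda n\le p/2$. Thus $\langle F,\widetilde\Theta\rangle\le\mathcal R(\widetilde\Theta)\le p/2$, and
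$$\|\widetilde\Theta-\Theta^*\|_F\ge\langle F,\Theta^*-\widetilde\Theta\rangle\ge p/2=\tfrac12\|\Theta^*\|_F.\qquad\square$$

**The partial complexity bound.** For $S\subseteq\mathbb B(0,1)$ with nonempty interior, Theorem 2 of [10] implies
$$\mathbb E\sup_{X\in S}\Big\langle X,\sum_{k\le n}g_kE_{i_k}\Big\rangle\le C\sqrt{n/N}\,w_G(S)+C.$$
Take $n=\sqrt N$ and $S=\{X:\|X\|_F\le1,\ \|X\|_1\le\sqrt n\}$. This set contains all $n$-sparse unit matrices, so the left side is of order $\sqrt n$. But $w_G(S)\le C\sqrt{n\log N}$, so the right side is $O(\sqrt{\log N})$.

## D Preliminaries

For a sequence $\mathbf W=(W^1,\dots,W^N)$ of matrices of size $a\times a'$, write $W(U)=\sum_iU_iW^i$ and define
$$|\mathbf W|_\infty=\max\Big\{\Big\|\sum_iW^iW^{i\top}\Big\|_{\rm op},\ \Big\|\sum_iW^{i\top}W^i\Big\|_{\rm op}\Big\}^{1/2},$$
$$|\mathbf W|_1=\min_{W^i=B^i+D^i}\ \operatorname{tr}\Big[\Big(\sum_iB^iB^{i\top}\Big)^{1/2}\Big]+\operatorname{tr}\Big[\Big(\sum_iD^{i\top}D^i\Big)^{1/2}\Big].$$

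### D.1 Probes

**Lemma 7.**

*(i) Let $\mathcal A$ be a probe. If $\mathbb E\langle X,U\rangle^2\le v\|U\|_F^2$ for all $U$, then $\mathbb E\mathcal A(X)^2\preceq vI$. If $Q$ is a linear contraction, then $\mathcal A\circ Q$ is a probe.*

*(ii) A direct sum of probes is a probe, and its norm is the maximum of their norms.*

*(iii) For $\kappa\ge|\mathbf W|_\infty$, there is a probe of size $a+a'$ with $\|W(U)\|_{\rm op}=\kappa\|\mathcal A(U)\|_{\rm op}$. In particular, this applies to $\|U\|_{\rm op}$ with $\kappa=\sqrt d$, and to $\|TU\|_2$ with $\kappa\ge\|T\|_{\rm HS}$ for any linear map $T$.*

*(iv) There is a probe of size $2(aa'+1)$ with $\|W(U)\|_*\le|\mathbf W|_1\,\|\mathcal A(U)\|_{\rm op}$.*

*Proof.* The linear map $\Sigma\mapsto\sum_{i,j}\Sigma_{ij}\mathcal A(E_i)\mathcal A(E_j)$ sends $uu^\top$ to $\mathcal A(u)^2$. So it preserves the semidefinite order, which gives (i). Part (ii) is immediate. For (iii), take
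$$\mathcal A(U)=\frac1\kappa\begin{pmatrix}0&W(U)\\W(U)^\top&0\end{pmatrix},$$
and view $TU$ as a single column.

For (iv), take an optimal decomposition and put $P=(\sum_iB^iB^{i\top})^{1/2}$. Then $\|B(U)\|_*\le(\operatorname{tr}P)^{1/2}\|P^{-1/2}B(U)\|_F$. The map $U\mapsto P^{-1/2}B(U)$ has Hilbert–Schmidt norm $(\operatorname{tr}P)^{1/2}$, so (iii) applies to it. Treat $D(U)^\top$ in the same way and use (ii). $\square$

### D.2 Cited Inequalities

**Lemma 8 (Theorem 3.1 in [19]).** *Let $Y_1,\dots,Y_m$ be i.i.d. symmetric $q\times q$ matrices with $\mathbb EY_1^2\preceq vI$, and let $\ell>0$. With $\psi$ and $\gamma$ as in (1),*
$$\mathbb P\Big(\Big\|\frac1{m\gamma}\sum_k\psi(\gamma Y_k)-\mathbb EY_1\Big\|_{\rm op}\ge\sqrt{2v\ell/m}\Big)\le2qe^{-\ell}.$$

**Lemma 9 (Theorem 2.5 in [21], with John's theorem).** *Let $\mathbb Y$ be a finite dimensional normed space, and let $f(G)\in\mathbb Y$ be square integrable. Then*
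$$\Big(\mathbb E\Big\|\sum_ig_i\,\mathbb E[g_if(G)]\Big\|_{\mathbb Y}^2\Big)^{1/2}\le C\log(e\dim\mathbb Y)\,\big(\mathbb E\|f(G)\|_{\mathbb Y}^2\big)^{1/2}.$$

**Lemma 10 (Lower Khintchine Inequalities).** *We have $|\mathbf W|_\infty\le C\,\mathbb E\|W(G)\|_{\rm op}$ and $|\mathbf W|_1\le C\,\mathbb E\|W(G)\|_*$.*

The first inequality follows from $|\mathbf W|_\infty^2\le\mathbb E\|W(G)\|_{\rm op}^2$ and the comparison of Gaussian moments. The second is the theorem of Lust-Piquard and Pisier [17], since Gaussian averages dominate Rademacher averages up to a constant.
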